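# A short proof of the error bound for Gaussian determinantal processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghosh and Rigollet showed how to estimate the scattering matrix of a Gaussian determinantal process from one realization, at rate $1/\sqrt n$ up to logarithms. We give a short, self-contained proof of their error bound, with explicit constants and a better dependence on the dimension. The bias is bounded by a pointwise inequality, and the variance by a count of degrees in a graph. The original statement needs two corrections: the estimator lacks a scalar factor, and one announced power of the logarithm is too small. Separately from the main proof, we show that the corrected power is sharp, and that a different use of the same statistic removes the logarithm.

**Significance.** The points of a determinantal process are dependent, so error bounds for estimators usually involve expansions in higher correlations. For the scattering matrix, most of this work can be avoided by treating the estimator as a sum of positive semidefinite matrices instead of entry by entry.

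---

Determinantal point processes (DPPs) are a standard model for repulsion in spatial data [2, 3]. Ghosh and Rigollet [1] used DPPs with a Gaussian kernel to describe directionality, which is encoded in a *scattering matrix* $\Sigma$. Their main theorem bounds the Frobenius error of an estimator of $\Sigma$ built from pairs of nearby points. Statistics of this kind also have an asymptotic theory, based on cumulants and mixing [4–6]. For later accounts of DPPs in dimension reduction, see [7, 8].

The proof in [1] is the only one we know of this finite-sample bound. For the bias, it applies the Laurent–Massart inequality for weighted chi-square variables, inverts it and integrates the tail. For the variance, it expands each matrix entry into seven terms involving correlations of order two to four.

In this paper, two observations replace these computations. First, the bias is a tail integral of the *square* of a Gaussian density, so one factor can supply the decay while the other is integrated exactly. Second, the summands of the estimator have nonnegative Frobenius inner products. Disjoint pairs of points can therefore be discarded for the whole matrix at once, and what remains is a sum of squared degrees.

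The estimator, the bias-variance decomposition and the use of Fischer's inequality are due to [1]. Separating disjoint from overlapping pairs is the classical second moment method for subgraph counts, which Yogeshwaran and Adler [9] applied to negatively associated point processes. No result of these papers is used in our proofs.

## Gaussian determinantal processes

Let $\Sigma$ be a positive definite $d\times d$ matrix, normalized as in [1] by $\det(2\pi\Sigma)=1$. Then
$$\Phi(u)=\exp\big(-\tfrac12u^\top\Sigma^{-1}u\big)$$
is the density of $\mathsf N(0,\Sigma)$. The Gaussian determinantal process (GDP) with scattering matrix $\Sigma$ is the simple point process $X$ on $\mathbb R^d$ such that, for bounded measurable $f$ with compact support,
$$\mathbb E\sum_{x_1,\dots,x_k\in X\ \text{distinct}}f(x_1,\dots,x_k)=\int f\rho_k,\qquad \rho_k=\det[\Phi(x_i-x_j)]_{i,j\le k}.$$

We need three properties of the correlation functions:
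$$\rho_2(x,y)=1-\Phi(x-y)^2,\qquad \rho_k\le1,\qquad \rho_4(x,y,x',y')\le\rho_2(x,y)\rho_2(x',y').\tag{1}$$
The inequalities are those of Hadamard and Fischer. To see them, note that $\Phi$ is the characteristic function of $\mathsf N(0,\Sigma^{-1})$, so $\rho_k$ is the Gram determinant of $k$ unit vectors. Such a determinant is the product of the squared distances from each vector to the span of its predecessors. Omitting predecessors can only increase these distances.

Since $2^{d/2}\Phi^2$ is the density of $\mathsf N(0,\Sigma/2)$, we also have
$$\int\Phi^2=2^{-d/2},\qquad \kappa\int uu^\top\Phi(u)^2\,\mathrm du=\Sigma,\qquad\text{where }\kappa:=2^{d/2+1}.\tag{2}$$

Throughout, $\|\Sigma\|_{\rm op}\le L$ for a constant $L$, as assumed in [1]. The normalization forces $L\ge1/(2\pi)$.

## Statistical estimation

We observe $X$ in the open ball $B(R)$ centered at the origin, which contains $n=|B(R)|$ points on average. Fix a cutoff $0<r\le R/2$ and put
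$$W=B(R-r),\qquad v=|B(r)|,\qquad h(u)=uu^\top\mathbf 1\{\|u\|<r\}.$$
Define
$$T=\sum_{x\in X\cap W}\ \sum_{y\in X\setminus\{x\}}h(x-y),\qquad \hat M=\int h-\frac{T}{|W|},\qquad \hat\Sigma=\kappa\hat M.$$
Since $\int h=|B(1)|\frac{r^{d+2}}{d+2}I_d$, the matrix $\hat M$ is exactly the estimator printed in [1].

For $r=C_0\sqrt{d\log n}$ with $C_0^2\ge L$ and $n\ge e$, Theorem 1 of the supporting information (SI) gives
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}^2\le\frac{d^2(c\log n)^{d+2}}{n},\qquad c=16\pi eC_0^2.\tag{3}$$
This is the bound with which the proof of the main theorem of [1] concludes (Theorem 3 of its SI), with $d^2$ in place of $d^4$.

The theorem cannot be proved literally as printed in the arXiv version of [1]. The differences are as follows.

**(i) The factor $\kappa$ is necessary.** By (3), the printed estimator converges to $\Sigma/\kappa$. The proof in [1] treats $\Phi^2$ as the density of $\mathsf N(0,\Sigma)$. The correction does not affect eigenvectors, so the dimension reduction method of [1] is unchanged. We have not compared [7, 8] on this point and claim no priority for it.

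**(ii) The exponent $d+2$ is necessary.** The main text of [1] announces the rate
$$\mathfrak r_{n,d}=d^2(c\sqrt{\log n})^{d+1}/\sqrt n,$$
although its proof arrives at the exponent $d+2$. Proposition 4 shows that $d+1$ is false for $\hat\Sigma$ with this cutoff. Proposition 5 attains $\mathfrak r_{n,d}$, and even $C^d/\sqrt n$, with another function of $\hat M$.

**(iii) The constant in the bound stated in terms of $R$ depends on the cutoff.** Theorem 3 of [1] is displayed as $\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}\lesssim d^2\log R\,(c\sqrt d\log R/R)^{d/2}$. We obtain this with $c$ independent of $d$ when $r=C_0\sqrt{d\log R}$, and with $c$ proportional to $d$ when $r=C_0\sqrt{d\log n}$. In the second case the dependence on $d$ is unavoidable (SI, Section 2).

## The spiked model

The detection result of [1] needs only an error bound. There one tests $2\pi\Sigma=I_d$ against spiked alternatives with $2\pi\|\Sigma\|_{\rm op}=1+\lambda\le2\pi L$. Suppose that an estimator $\tilde\Sigma$ has expected Frobenius error at most $\varepsilon$, and reject when $\|\tilde\Sigma\|_{\rm op}>1/(2\pi)+\varepsilon/\delta$. By the triangle and Markov inequalities, both error probabilities are at most $\delta$ once $\lambda\ge4\pi\varepsilon/\delta$. One may take $\varepsilon$ from (3) or from Proposition 5.

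## Conclusion

The error bound for GDPs follows from the elementary facts (1) and (2). The variance argument uses only the two inequalities in (1), so it applies to any DPP with a positive semidefinite kernel and intensity at most one. All our bounds are still exponential in $d$, and we do not determine the optimal dependence on the dimension.

---

# Supporting information

Section 1 contains the whole proof of the main theorem. Sections 2 and 3 serve only to settle points (ii) and (iii).

## 1. Estimation error

**Theorem 1.** *Let $\|\Sigma\|_{\rm op}\le L$ and $L\max(d,\log n)\le r^2\le R^2/4$. Then*
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}^2\le\frac{36\,r^4}{n}\Big(\frac{16\pi e\,r^2}{d}\Big)^d.\tag{4}$$
*In particular, (3) holds when $n\ge e$, $C_0^2\ge L$ and $r=C_0\sqrt{d\log n}\le R/2$.*

### 1.1 Control of the bias

**Lemma 2.** *We have $\mathbb E\hat M=\int h\Phi^2$ and $\|\mathbb E\hat\Sigma-\Sigma\|_{\rm F}\le\kappa\,dL\,e^{-r^2/(2L)}$.*

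*Proof.* By (1), $\mathbb ET=|W|\int h\,(1-\Phi^2)$, which is the first claim. Outside $B(r)$ we have $\Phi\le e^{-r^2/(2L)}$. Hence, by (2),
$$\|\Sigma-\mathbb E\hat\Sigma\|_{\rm F}=\kappa\Big\|\int_{\|u\|\ge r}uu^\top\Phi(u)^2\,\mathrm du\Big\|_{\rm F}\le\kappa e^{-r^2/(2L)}\int\|u\|^2\Phi(u)\,\mathrm du.$$
The last integral equals $\operatorname{tr}\Sigma\le dL$. ∎

### 1.2 Control of the variance

**Lemma 3.** *We have $\mathbb E\|T-\mathbb ET\|_{\rm F}^2\le4r^4n(v^2+v)$.*

*Proof.* For an ordered pair $p=(x,y)$, put $A_p=\mathbf 1_W(x)h(x-y)$. Then $\|T\|_{\rm F}^2=\sum_{p,p'}\langle A_p,A_{p'}\rangle$, where $p$ and $p'$ range over ordered pairs of distinct points of $X$. Because $\langle uu^\top,ww^\top\rangle=\langle u,w\rangle^2$, every term lies in $[0,r^4]$.

The terms being nonnegative, (1) shows that those with $p,p'$ disjoint have total expectation
$$\iint\langle A_p,A_{p'}\rangle\rho_4(p,p')\,\mathrm dp\,\mathrm dp'\le\iint\langle A_p,A_{p'}\rangle\rho_2(p)\rho_2(p')\,\mathrm dp\,\mathrm dp'=\|\mathbb ET\|_{\rm F}^2.$$

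In every other nonzero term, $p$ and $p'$ share a point $z\in X\cap B(R)$. Let the degree $D_z$ be the number of other points of $X$ at distance less than $r$ from $z$. At most $2D_z$ pairs with $A_p\ne0$ contain $z$, so
$$\mathbb E\|T\|_{\rm F}^2-\|\mathbb ET\|_{\rm F}^2\le4r^4\,\mathbb E\sum_{z\in X\cap B(R)}D_z^2\le4r^4n(v^2+v).$$
The last step writes $D_z^2=D_z(D_z-1)+D_z$ and uses $\rho_3,\rho_2\le1$. ∎

Keeping the matrix whole is what makes the terms nonnegative. For off-diagonal entries, the corresponding weights in [1] change sign, and Fischer's inequality cannot be integrated against them directly.

### 1.3 Bias-variance tradeoff

*Proof of Theorem 1.* Put $V=(2\pi er^2/d)^{d/2}$. Integrating $\mathbf 1_{B(r)}(u)\le\exp\big(\frac d2(1-\|u\|^2/r^2)\big)$ gives $v\le V$. Also $V\ge1$, since $r^2\ge Ld\ge d/(2\pi)$. As $|W|\ge2^{-d}n$, Lemma 3 yields
$$\mathbb E\|\hat M-\mathbb E\hat M\|_{\rm F}^2\le8\cdot4^d\,r^4V^2/n.\tag{5}$$
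By Lemma 2 and $r^2\ge L\max(d,\log n)$, the squared bias of $\hat\Sigma$ is at most $\kappa^2r^4/n$. Adding the variance,
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}^2\le9\kappa^2\,4^d\,r^4V^2/n=36\cdot8^d\,r^4V^2/n,$$
which is (4). Substituting $r^2=C_0^2d\log n$ and using $6C_0^2\le c$ gives (3). ∎

**Remark (the bound in terms of $R$).** Let $R\ge e$, $n\ge e$, $C_0^2\ge2L$ and $c=16\pi eC_0^2$. Comparison with cubes gives $(2R/\sqrt d)^d\le n\le(2R)^d$, so $\log n\le2d\log R$. Provided $r\le R/2$, (4) therefore gives
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}\le\begin{cases}c\,d\log R\,\big(c\sqrt d\,\log R/R\big)^{d/2}&\text{if }r=C_0\sqrt{d\log R},\\[3pt] c\,d^2\log R\,\big(c\,d^{3/2}\log R/R\big)^{d/2}&\text{if }r=C_0\sqrt{d\log n}.\end{cases}$$

## 2. Sharpness of the logarithmic factor

We bound the fluctuations of $T$ from below through its covariance with the number $N$ of points in $B(R)$. This device appears in [6, Appendix B]. We also use the fact that, for a DPP with a Hermitian locally trace class kernel, the number of points in a bounded Borel set is distributed as a sum of independent Bernoulli variables [3, Theorem 7].

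**Proposition 4.** *Fix $d$ and $\Sigma$, and let $r\to\infty$ with $r/R\to0$. Then eventually*
$$\mathbb E\|\hat\Sigma-\Sigma\|_{\rm F}\ge\frac{\kappa\,r^2v}{432\sqrt{dn}}.$$

*Proof.* Put $t=\operatorname{tr}T$, $Y=t-\mathbb Et$ and $Z=N-n$. The definition of the correlation functions gives
$$\mathbb E[YZ]=\iint\operatorname{tr}A_{(x,y)}\Big[2\rho_2(x,y)+\int_{B(R)}\big(\rho_3(x,y,z)-\rho_2(x,y)\big)\mathrm dz\Big]\mathrm dx\,\mathrm dy.$$
Expanding the determinant and using $\Phi\ge0$, we get
$$\rho_3(x,y,z)-\rho_2(x,y)\ge-\Phi(x-z)^2-\Phi(y-z)^2.$$
Hence, by (2),
$$\mathbb E[YZ]\ge2|W|\int_{B(r)}\|u\|^2\big(1-2^{-d/2}-\Phi(u)^2\big)\mathrm du\sim\frac{2d(1-2^{-d/2})}{d+2}\,nr^2v.$$
The fraction exceeds $1/6$ for every $d\ge1$.

The proof of Lemma 3 applies unchanged to the scalars $\operatorname{tr}A_p\in[0,r^2]$, and gives $\mathbb EY^2\le9r^4v^2n$ once $v\ge1$. The Bernoulli representation gives $\mathbb EZ^4\le3n^2+n\le4n^2$. By Hölder's inequality, eventually
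$$(nr^2v/6)^2\le(\mathbb E[YZ])^2\le\mathbb E|Y|\,(\mathbb EY^2)^{1/2}(\mathbb EZ^4)^{1/2}\le6r^2v\,n^{3/2}\,\mathbb E|Y|.$$
Thus $\mathbb E|Y|\ge r^2v\sqrt n/216$.

Finally, $\operatorname{tr}(\hat\Sigma-\Sigma)=\kappa(a-t)/|W|$ for a deterministic $a$. The claim follows from $\mathbb E|t-a|\ge\frac12\mathbb E|Y|$, $|W|\le n$ and $|\operatorname{tr}(\cdot)|\le\sqrt d\,\|\cdot\|_{\rm F}$. ∎

Take $r=C_0\sqrt{d\log n}$. For fixed $d$, the lower bound has order $(\sqrt{\log n})^{d+2}/\sqrt n$, which rules out the exponent $d+1$ in (ii).

For (iii), note that $v/\sqrt n=|B(1)|^{1/2}(r^2/R)^{d/2}$, that $|B(1)|\ge(2/\sqrt d)^d$ and $\kappa\ge\sqrt d$, and that eventually $r^2\ge\frac12C_0^2d^2\log R$. The lower bound is then at least
$$\frac{C_0^2}{864}\,d^2\log R\,\big(C_0^2\,d^{3/2}\log R/R\big)^{d/2}.$$
So the factor $d^{3/2}$ in the Remark cannot be reduced to $\sqrt d$ for this cutoff.

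## 3. The parametric rate

The logarithm comes from letting $r$ grow in order to remove the bias. We may instead fix $r=\sqrt{Ld}$ and invert the expectation of $\hat M$. This is a minimum contrast method; see [5] for the asymptotic theory of such methods for DPPs. Put
$$\Theta=\{S\succ0:\ \det(2\pi S)=1,\ \|S\|_{\rm op}\le L\},\qquad M(S)=\int h(u)\,e^{-u^\top S^{-1}u}\,\mathrm du.$$
Matrices in $\Theta$ have eigenvalues in $[(2\pi)^{-d}L^{1-d},L]$, so $\Theta$ is compact. Let $\check\Sigma$ be a measurable minimizer of $\|M(S)-\hat M\|_{\rm F}$ over $S\in\Theta$.

**Proposition 5.** *If $\Sigma\in\Theta$ and $R\ge2\sqrt{Ld}$, then $\mathbb E\|\check\Sigma-\Sigma\|_{\rm F}\le C^d/\sqrt n$, where $C$ depends only on $L$.*

*Proof.* The constant $C$ may change from line to line. For $S,S'\in\Theta$, put
$$q=u^\top S^{-1}u,\qquad q'=u^\top S'^{-1}u,\qquad \Delta=S'^{-1}-S^{-1},\qquad Q=S^{-1}+S'^{-1}.$$
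The eigenvalue bounds give $\|Q\|_{\rm op}\le C^d$, and the identity $Q=S^{-1}(S+S')S'^{-1}$ gives $\det Q\le C^d$. We have
$$\langle M(S)-M(S'),\Delta\rangle=\int_{B(r)}(q'-q)(e^{-q}-e^{-q'})\,\mathrm du,$$
and the integrand is at least $e^{-q-q'}(q'-q)^2$.

Restrict the integral to $u=Q^{-1/2}w$ with $w\in(-1,1)^d$. There $q+q'=\|w\|^2<d$ and $\|u\|^2\le Lq<r^2$. For $w$ uniform on this cube and $H$ symmetric,
$$\mathbb E(w^\top Hw)^2\ge\operatorname{Var}(w^\top Hw)=\tfrac4{45}\sum_iH_{ii}^2+\tfrac29\sum_{i\ne j}H_{ij}^2\ge\tfrac4{45}\|H\|_{\rm F}^2.$$
Taking $H=Q^{-1/2}\Delta Q^{-1/2}$, we obtain
$$\langle M(S)-M(S'),\Delta\rangle\ge\tfrac4{45}(2/e)^d(\det Q)^{-1/2}\|H\|_{\rm F}^2\ge C^{-d}\|\Delta\|_{\rm F}^2.$$
Since $S-S'=S\Delta S'$, the Cauchy–Schwarz inequality now gives
$$\|S-S'\|_{\rm F}\le L^2\|\Delta\|_{\rm F}\le C^d\|M(S)-M(S')\|_{\rm F}.$$

By Lemma 2, $M(\Sigma)=\mathbb E\hat M$. The minimizing property of $\check\Sigma$ then gives $\|M(\check\Sigma)-M(\Sigma)\|_{\rm F}\le2\|\hat M-\mathbb E\hat M\|_{\rm F}$. We conclude by (5), whose proof used only $Ld\le r^2\le R^2/4$. ∎

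For $n\ge e$, this bound is at most $\mathfrak r_{n,d}$ with $c=\max(C,1)$. The rate announced in [1] is therefore attained by $\check\Sigma$.
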